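# Sharp Limits on the Lead–Lag Interpretation of the Multivariate Information Flow Rate for Smooth Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—For two smooth processes with time-delayed cross-correlations, Hristopulos showed that Liang's data-driven information flow rate (IFR) is antisymmetric and that its sign identifies the leading series. We determine how much of this rule survives in Liang's multivariate formula for $D$ series. We study the equilibrium IFR of mean-square differentiable processes in the continuous-sampling limit, assuming a nonsingular covariance matrix and nonzero bivariate rates. At least $D$ of the $D(D-1)$ directed flows keep the bivariate sign, and at least one of the $D(D-1)/2$ net flows keeps the bivariate direction. Neither bound can be improved. Each is attained, with arbitrarily large flows, by time-shifted separable models with short delays and nearly singular covariance. If every pair has its own delay, the net flows can take any set of directions except the complete reversal of the lead–lag relation. Finally, we show that the bivariate IFR of regression residuals never has the wrong sign in time-shifted models with the square exponential kernel. No other smooth, positive, decreasing kernel has this property.

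## I. Introduction

Many studies of coupled systems seek the direction in which signals travel between recorded variables. Liang's *information flow rate* (IFR) is attractive for this purpose because it can be estimated from sample covariances alone [1], [2]. The original estimator treats two series. Its multivariate version treats all recorded series together and is used to reconstruct networks [3].

Both estimators were derived for linear systems driven by white noise, but they are also applied to smooth signals, such as those of coupled Rössler oscillators [3]. Hristopulos [4] analyzed the bivariate estimator directly in terms of correlation functions. For mean-square differentiable processes he found two laws in the continuous-sampling limit. The two flows in a pair are equal and opposite. In his time-delayed models, the positive flow runs from the leading to the lagging series. He left the multivariate extension open, pointing to the cofactors in the formula and to the difficulty of verifying that a large covariance model is permissible.

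The multivariate IFR has been compared with another causal method on model systems [5], and its divergence from the bivariate IFR has been studied empirically [6]. Other work addresses correlated noise [7], colored noise [8], and the identification of drift signs from a covariance matrix and a graph [9]. The covariance between signals and their derivatives, which is central below, appears in cyclicity analysis [10] and in the differential covariance method [11]. To our knowledge, none of these works determines which multivariate flows are compatible with a given lead–lag relation.

It is classical that adding regressors can change the sign of a regression coefficient [12]. Here, however, $D$ regressions share one covariance matrix, stationarity ties their right-hand sides together, and all the moments must come from a permissible delay model. We ask how many signs can change at once under these constraints.

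Section II gives definitions, and Section III introduces two permissible delay models. Section IV derives the laws that survive in any dimension. Sections V and VI contain the main results, which show that these laws are sharp. Section VII studies a conditional statistic that retains the sign rule. Sections VIII and IX present a discussion and conclusions. The two longer constructions are in the appendices.

### A. Summary of main results

The results concern the equilibrium, continuous-sampling IFR of mean-square differentiable processes with nonsingular covariance and nonzero bivariate rates.

1. The multivariate flows sum to zero, and some pair has flows of opposite signs. At least $D$ directed flows and one net flow agree with the bivariate analysis (Theorem IV.1).
2. For $D\ge3$, the numbers $D$ and $1$ are each attained by time-shifted separable models with arbitrarily large flows. This holds for every smooth kernel (Definition 4) and every set of distinct delays, up to a common scale factor (Theorem V.1).
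3. For delayed copies of one square exponential signal with little or no noise, the signs alternate. Nearly half of them are wrong when $D$ is large (Proposition V.1).
4. With pair-specific delays, a sign pattern occurs if and only if some pair has opposite signs. A set of net directions is compatible with a lead–lag relation if and only if the two agree on some pair (Theorem VI.1).
5. The bivariate IFR of regression residuals avoids wrong signs in all time-shifted separable models with a given smooth kernel if and only if that kernel is square exponential (Theorem VII.1).

## II. Preliminaries

Let $\mathbf X(t)=[X_1(t),\dots,X_D(t)]^\top$, $D\ge2$, be zero-mean, stationary, second-order ergodic and mean-square differentiable. We call its components *channels*. As in [4], $C_{i,j}(\tau)=\mathbb E[X_i(t-\tau)X_j(t)]$. We write

$$
\Sigma_{ij}=\mathbb E[X_iX_j],\qquad \Omega_{ij}=\mathbb E[\dot X_iX_j]=C_{j,i}'(0).
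$$

We assume that $\boldsymbol\Sigma$ is positive definite and set $\mathbf P=\boldsymbol\Sigma^{-1}$. Since $\mathbb E[X_iX_j]$ is constant in time, $\boldsymbol\Omega^\top=-\boldsymbol\Omega$.

Liang's multivariate estimator is $\hat A_{ij}\hat\Sigma_{ij}/\hat\Sigma_{ii}$, where $\hat A_{ij}$ is the coefficient of $X_j$ in the least-squares regression of $[X_i(t+\delta t)-X_i(t)]/\delta t$ on all channels [3, Eq. (14)]. Following [4], we first let the record length tend to infinity and then let $\delta t\to0$.

**Definition 1 (Multivariate, net and bivariate IFR).** For $i\ne j$, the resulting multivariate IFR is

$$
\mathcal T_{j\to i}=A_{ij}\frac{\Sigma_{ij}}{\Sigma_{ii}},\qquad \mathbf A=\boldsymbol\Omega\mathbf P. \tag{1}
$$

The *net flow* is $\mathcal N_{j\to i}=\mathcal T_{j\to i}-\mathcal T_{i\to j}$. Applying (1) to the pair $(X_i,X_j)$ alone gives the bivariate IFR of [4],

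$$
\mathcal B_{j\to i}=\frac{\Sigma_{ij}\Omega_{ij}}{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2}=-\mathcal B_{i\to j}. \tag{2}
$$

These quantities do not change when a channel is multiplied by a nonzero constant.

**Definition 2 (Concordance).** Suppose that all bivariate rates are nonzero, and let $g_{ij}=\Omega_{ij}/\Sigma_{ij}=-g_{ji}$. We say that $j$ *leads* $i$ if $g_{ij}>0$, or equivalently if $\mathcal B_{j\to i}>0$. The *link* $j\to i$ is *concordant* if $g_{ij}\mathcal T_{j\to i}>0$ and *reversed* if this product is negative. The *pair* $\{i,j\}$ is concordant or reversed according to the sign of $g_{ij}\mathcal N_{j\to i}$.

For $D=2$, both links and the single pair are concordant.

**Definition 3 (Tournaments).** A *tournament* assigns a direction to every pair of channels. The *lead–lag tournament* directs each pair away from its leader. If all net flows are nonzero, the *flow tournament* directs each pair along its positive net flow.

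## III. Permissible Covariance Models with Time Delays

**Definition 4 (Smooth kernel).** A *smooth kernel* is an integrable, twice continuously differentiable autocorrelation function $\rho$ such that $\rho(\tau)>0$ and $\rho'(\tau)<0$ for $\tau>0$. We set $\kappa=-\rho''(0)>0$ and $g=-\rho'/\rho$.

The function $g$ is odd, is positive for $\tau>0$, and satisfies $g'(0)=\kappa$. Examples include Matérn kernels with smoothness index $\nu>1$. For the square exponential kernel $e^{-\tau^2/\tau_0^2}$, we have $\kappa=2/\tau_0^2$ and $g(\tau)=\kappa\tau$.

**Definition 5 (Delay models).** A *pair-delay model* is a Gaussian process with

$$
C_{j,i}(\tau)=c_{ij}\,\rho(\tau-\tau_{ij}),\qquad c_{ij}=c_{ji},\quad \tau_{ij}=-\tau_{ji}.
$$

It is a *channel-delay model* if $\tau_{ij}=\tau_i-\tau_j$ for some delays $\tau_1,\dots,\tau_D$.

These processes are mean-square differentiable and second-order ergodic. Up to the sign of one channel, each pair has the time-delayed form studied in [4]. Direct calculation gives

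$$
\Sigma_{ij}=c_{ij}\rho(\tau_{ij}),\qquad \Omega_{ij}=g(\tau_{ij})\Sigma_{ij}. \tag{3}
$$

Thus, if $c_{ij}\neq0$, channel $j$ leads $i$ exactly when $\tau_{ij}>0$. The bivariate IFR gives the true order of every correlated pair.

A channel-delay model is permissible whenever $\mathbf c=[c_{ij}]$ is nonnegative definite. Indeed, it is realized by $X_i(t)=Z_i(t-\tau_i)$, where $\mathbf Z$ has the separable covariance $\mathbf c\rho(\tau)$. This is the shift construction of Li and Zhang [13]. For pair-specific delays we use diagonal dominance.

**Lemma III.1 (Realization of prescribed moments).** Let $\rho$ be a smooth kernel. Let $\boldsymbol\Sigma$ be a strictly diagonally dominant correlation matrix without zero entries, and let $\boldsymbol\Omega$ be skew-symmetric. For all small $\eta>0$, a permissible pair-delay model with kernel $\rho$ has the moments $(\boldsymbol\Sigma,\eta\boldsymbol\Omega)$.

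*Proof:* Since $g$ is invertible near zero, we can set $\tau_{ij}=g^{-1}(\eta\Omega_{ij}/\Sigma_{ij})$ and $c_{ij}=\Sigma_{ij}/\rho(\tau_{ij})$. Equation (3) gives the required moments. For small $\eta$, the matrix $\mathbf c$ is strictly diagonally dominant. The spectral density matrix is $\tilde\rho(\omega)\ge0$ times a Hermitian matrix with unit diagonal and off-diagonal moduli $|c_{ij}|$. It is therefore nonnegative definite and integrable, and the model is permissible by Cramér's theorem [14]. ∎

## IV. Multivariate IFR for Mean-Square Differentiable Processes

The following laws do not require a delay model.

**Theorem IV.1 (Laws valid in every dimension).** Let $\mathbf X$ be as in Section II, with all bivariate rates nonzero.

1. The flows sum to zero: $\sum_{i\neq j}\mathcal T_{j\to i}=0$.
2. At least one pair satisfies $\mathcal T_{j\to i}\mathcal T_{i\to j}<0$.
3. For every receiver $i$,
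$$
\sum_{j\ne i}g_{ij}\mathcal T_{j\to i}>0. \tag{4}
$$
Hence at least $D$ links and at least one pair are concordant.
4. Let $F_i^+$ and $F_i^-$ be the sums of $|g_{ij}\mathcal T_{j\to i}|$ over the concordant and the reversed links into $i$. If $K$ is the condition number of the zero-lag correlation matrix, then
$$
F_i^-\le\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^2F_i^+. \tag{5}
$$

*Proof:* Rescale the channels to unit variance.

(1) Since $(\mathbf A\boldsymbol\Sigma)_{ii}=\Omega_{ii}=0$, we have $\sum_{j\ne i}\mathcal T_{j\to i}=-A_{ii}$. This is the stationary, noise-free form of Liang's entropy budget [3, Eq. (17)]. The matrix $\mathbf A$ is similar to the skew-symmetric matrix $\mathbf P^{1/2}\boldsymbol\Omega\mathbf P^{1/2}$, so its trace vanishes.

(2) That skew-symmetric matrix is nonzero, so $\sum_{i,j}A_{ij}A_{ji}=\operatorname{tr}\mathbf A^2<0$. Hence $A_{ij}A_{ji}<0$ for some $i\ne j$. For this pair, $\mathcal T_{j\to i}\mathcal T_{i\to j}=A_{ij}A_{ji}\Sigma_{ij}^2<0$.

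(3) Let $\mathbf u^\top\ne\mathbf 0$ be row $i$ of $\boldsymbol\Omega$. Then $u_i=0$ and $g_{ij}\mathcal T_{j\to i}=u_j(\mathbf{Pu})_j$. The sum in (4) is thus $\mathbf u^\top\mathbf{Pu}>0$, and each receiver has a concordant link. Summing (4) over $i$ gives $\sum_{i<j}g_{ij}\mathcal N_{j\to i}>0$, so some pair is concordant.

(4) We have $F_i^+-F_i^-=\mathbf u^\top\mathbf{Pu}$. The Cauchy–Schwarz and Kantorovich [15] inequalities give

$$
F_i^++F_i^-\le\|\mathbf u\|\,\|\mathbf{Pu}\|\le\frac{K+1}{2\sqrt K}\,\mathbf u^\top\mathbf{Pu}.
$$

Rearranging yields (5). ∎

## V. IFR for Channel-Delay Models

Theorem IV.1 guarantees only a vanishing fraction of correct signs as $D$ grows. One might expect more in channel-delay models, where all channels have the same autocorrelation and are totally ordered in time. We show that the guarantee is no better there.

### A. Nearly singular covariance

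**Lemma V.1 (Scaling limit).** Let $\rho$ be a smooth kernel and $\boldsymbol\Theta=\operatorname{diag}(\theta_1,\dots,\theta_D)$. Let $\mathbf S$ be singular and nonnegative definite, with positive diagonal. Let $\boldsymbol\Pi$ be nonnegative definite with range $\ker\mathbf S$. Consider the channel-delay model with

$$
\mathbf c=\mathbf S+\epsilon^3\boldsymbol\Pi^{+},\qquad \tau_i=\epsilon^2\theta_i,
$$

where $\epsilon>0$ and the superscript $+$ denotes the Moore–Penrose inverse. Then $\mathbf c$ is positive definite, and

$$
\lim_{\epsilon\to0}\frac{\epsilon}{\kappa}\,\mathcal T_{j\to i}=L_{j\to i}\triangleq-\frac{S_{ij}}{S_{ii}}\,(\mathbf S\boldsymbol\Theta\boldsymbol\Pi)_{ij}. \tag{6}
$$

*Proof:* The ranges of $\mathbf S$ and $\boldsymbol\Pi$ are orthogonal complements. Hence $\mathbf c$ is positive definite, with inverse $\mathbf S^++\epsilon^{-3}\boldsymbol\Pi$. By (3), $\boldsymbol\Sigma=\mathbf c+O(\epsilon^4)$. Therefore $\mathbf c^{-1}\boldsymbol\Sigma=\mathbf I+O(\epsilon)$ and $\epsilon^3\mathbf P\to\boldsymbol\Pi$. Equation (3) also gives $\epsilon^{-2}\boldsymbol\Omega\to\kappa(\boldsymbol\Theta\mathbf S-\mathbf S\boldsymbol\Theta)$. Since $\mathbf S\boldsymbol\Pi=\mathbf 0$, it follows that $\epsilon\mathbf A\to-\kappa\mathbf S\boldsymbol\Theta\boldsymbol\Pi$. Substitution in (1) proves (6). ∎

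### B. Extremal models

**Theorem V.1 (Sharpness for channel delays).** Let $\rho$ be a smooth kernel, $D\ge3$, $\theta_1<\dots<\theta_D$ and $M>0$. Each statement below holds for some channel-delay model with kernel $\rho$, a positive definite $\mathbf c$ without zero entries, and delays $\tau_i=\eta\theta_i$. The matrix $\mathbf c$ and the scale $\eta>0$ may differ between the statements.

1. Exactly $D$ links are concordant, the other $D(D-2)$ are reversed, and $|\mathcal T_{j\to i}|>M$ on every link.
2. Exactly one pair is concordant, all other pairs are reversed, and $|\mathcal N_{j\to i}|>M$ on every pair.
3. Suppose that $\theta_p$ and $\theta_q$ are strictly closer to each other than either is to any other $\theta_n$. Then the flow tournament is any prescribed tournament that directs $\{p,q\}$ from the earlier to the later channel, and $|\mathcal N_{j\to i}|>M$ on every pair.

*Proof:* See Appendix A. ∎

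Since the kernel is fixed, the flows are arbitrarily large in nats per correlation time. Under the spacing condition of statement 3, half of all tournaments occur for one fixed order of the channels.

**Remark 1 (Three channels).** Take the square exponential kernel, delays $(0,3h,4h)$, and

$$
\boldsymbol\Sigma=\begin{bmatrix}10&26&8\\26&83&28\\8&28&10\end{bmatrix}.
$$

This matrix is positive definite, so $c_{ij}=\Sigma_{ij}/\rho(\tau_i-\tau_j)$ defines a permissible model for small $h>0$. From $\Omega_{ij}=\kappa(\tau_i-\tau_j)\Sigma_{ij}$ we obtain

$$
\mathbf A=\frac{\kappa h}{9}\begin{bmatrix}190&-126&172\\449&-198&170\\116&-36&8\end{bmatrix},\qquad
[\mathcal T_{j\to i}]\approx\kappa h\begin{bmatrix}\cdot&-36.4&15.3\\15.6&\cdot&6.4\\10.3&-11.2&\cdot\end{bmatrix},
$$

where rows correspond to receivers. Three links and one pair are concordant. The latest channel sends a positive net flow to both earlier channels.

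### C. A single source with square exponential covariance

Reversals do not require a specially designed matrix $\mathbf c$. They already occur in the simplest multichannel version of the regression model of [4].

**Proposition V.1 (Alternating signs).** Let $X_i(t)=Z(t-\tau_i)+bY_i(t)$ with $\tau_1<\dots<\tau_D$. Here $Z,Y_1,\dots,Y_D$ are independent Gaussian processes with covariance $e^{-\tau^2/\tau_0^2}$.

1. For all sufficiently small $b\ge0$, the link $j\to i$ and the pair $\{i,j\}$ are concordant if $i-j$ is odd, and reversed if $i-j$ is even.
2. If $b=0$ and $\tau_i=(i-1)h$, then
$$
\lim_{h\to0}\frac{\mathcal T_{j\to i}}{\mathcal B_{j\to i}}=(-1)^{i-j+1}\binom{D-1}{j-1}\Big/\binom{D-1}{i-1}. \tag{7}
$$

*Proof:* (1) First let $b=0$. The matrix $\boldsymbol\Sigma=[\rho(\tau_i-\tau_j)]$ is positive definite because the kernel has a positive spectral density. Define $\ell_j(u)=\sum_k\rho(u-\tau_k)P_{kj}$. Then $\ell_j(\tau_i)=\delta_{ij}$ and, by (3), $A_{ij}=-\ell_j'(\tau_i)$.

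The function $e^{u^2/\tau_0^2}\ell_j(u)$ is a nonzero linear combination of $D$ real exponentials. It has at most $D-1$ real zeros, counted with multiplicity [16]. The points $\tau_i$, $i\ne j$, are therefore its only zeros, and they are simple. Since $\ell_j(\tau_j)=1$, the sign of $A_{ij}$ is $(-1)^{i-j+1}\operatorname{sgn}(i-j)$. All entries of $\boldsymbol\Sigma$ are positive, so the claim holds for $b=0$. Noise adds $b^2\mathbf I$ to $\boldsymbol\Sigma$ and leaves $\boldsymbol\Omega$ unchanged. The signs thus persist for small $b$.

(2) With $\zeta(u)=e^{2hu/\tau_0^2}$, Lagrange interpolation gives

$$
\ell_j(u)=e^{(\tau_j^2-u^2)/\tau_0^2}\prod_{k\ne j}\frac{\zeta(u)-\zeta(\tau_k)}{\zeta(\tau_j)-\zeta(\tau_k)}.
$$

Differentiating at $\tau_i$ and letting $h\to0$, we find

$$
h\,\ell_j'(\tau_i)\to\frac{\prod_{k\ne i,j}(i-k)}{\prod_{k\ne j}(j-k)}=\frac{(-1)^{i-j}}{i-j}\,\frac{(i-1)!\,(D-i)!}{(j-1)!\,(D-j)!}.
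$$

Moreover, $\Sigma_{ij}\to1$ and $h\mathcal B_{j\to i}\to1/(i-j)$ by (2). This proves (7). ∎

The limit used here is the known flat limit of Gaussian interpolation [17]. It shows that a reversed flow can exceed the bivariate rate by a factor exponential in $D$. For nine channels, the limiting ratio on the link $5\to9$ is $-70$.

## VI. IFR for Pair-Delay Models

When each pair has its own delay, the possible sign patterns and pairs of tournaments can be listed completely.

**Theorem VI.1 (Classification).** Fix $D\ge2$, a smooth kernel $\rho$ and $r\in(0,1)$. Consider permissible pair-delay models with kernel $\rho$, nonsingular $\boldsymbol\Sigma$, nonzero bivariate rates, and zero-lag cross-correlations of modulus at most $r$.

1. An assignment of signs $\pm$ to the $D(D-1)$ links is the sign pattern of the multivariate IFR of such a model if and only if at least one pair receives opposite signs.
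2. Two tournaments are the lead–lag tournament and the flow tournament of such a model if and only if they agree on at least one pair.
3. The arrays $[\mathcal T_{j\to i}]$ of these models contain a nonempty, relatively open subset of the hyperplane $\sum_{i\neq j}\mathcal T_{j\to i}=0$. Hence every polynomial identity satisfied by all these arrays follows from the zero-sum law.

*Proof:* Necessity in statements 1 and 2 follows from Theorem IV.1. The constructions are given in Appendix B. ∎

The bivariate theory supplies $D(D-1)/2$ antisymmetry relations. In the multivariate theory they reduce to one linear identity and to opposite signs on one unspecified pair. Since $r$ is arbitrary, weak correlations do not restore the sign rule, although (5) then limits the weighted size of the reversed flows.

**Remark 2 (Sharpness of the weighted bound).** For $D\ge3$, the same construction shows that the constant in (5) cannot be lowered on the class of processes with condition number at most $K$. The calculation is at the end of Appendix B.

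## VII. Partial Information Flow Rate

Conditioning on other channels need not destroy the sign rule.

**Definition 6 (Partial IFR).** Let $R_i(t)$ and $R_j(t)$ be the residuals of $X_i(t)$ and $X_j(t)$ after linear regression on the other $D-2$ channels at time $t$. The *partial IFR* $\mathcal R_{j\to i}$ is the bivariate IFR (2) of $(R_i,R_j)$.

The partial differential covariance of [11] is related, but it pairs $R_j$ with $\dot X_i$. Here $R_j$ is paired with $\dot R_i$.

**Theorem VII.1 (Sign rule for the partial IFR).**

1. In every channel-delay model with square exponential kernel and nonsingular $\boldsymbol\Sigma$,
$$
\mathcal R_{j\to i}=\frac{2(\tau_i-\tau_j)}{\tau_0^2}\,\frac{\varrho_{ij}^2}{1-\varrho_{ij}^2}, \tag{8}
$$
where $\varrho_{ij}=-P_{ij}/\sqrt{P_{ii}P_{jj}}$ is the partial correlation. Thus the partial IFR is never negative from an earlier to a later channel.
2. For every other smooth kernel, some three-channel model with $\tau_1<\tau_2<\tau_3$ has $\mathcal R_{1\to3}<0$.

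*Proof:* (1) Let $J=\{i,j\}$, $\mathbf Q=(\mathbf P_{JJ})^{-1}$ and $\boldsymbol\Theta=\operatorname{diag}(\tau_1,\dots,\tau_D)$. The residual vector is $\mathbf R=\mathbf Q(\mathbf{PX})_J$, and its covariance is $\mathbf Q$. By (3), $\boldsymbol\Omega=\kappa(\boldsymbol\Theta\boldsymbol\Sigma-\boldsymbol\Sigma\boldsymbol\Theta)$, so $\mathbf P\boldsymbol\Omega\mathbf P=\kappa(\mathbf P\boldsymbol\Theta-\boldsymbol\Theta\mathbf P)$. Because $\boldsymbol\Theta$ is diagonal,

$$
\mathbb E[\dot{\mathbf R}\mathbf R^\top]=\mathbf Q(\mathbf P\boldsymbol\Omega\mathbf P)_{JJ}\mathbf Q=\kappa(\boldsymbol\Theta_{JJ}\mathbf Q-\mathbf Q\boldsymbol\Theta_{JJ}).
$$

Its $(i,j)$ entry is $\kappa(\tau_i-\tau_j)Q_{ij}$. Substitution in (2) gives (8).

(2) If the continuous function $g$ were additive on $(0,\infty)$, it would be linear and $\rho$ would be square exponential. Hence $\Delta=g(u+v)-g(u)-g(v)\ne0$ for some $u,v>0$. Take delays $(0,u,u+v)$, unit variances, $\Sigma_{12}=\Sigma_{23}=s>0$ and $\Sigma_{13}=s^2+x$. For small $s$ and $|x|<s^2$, the corresponding $\mathbf c$ is positive definite.

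The residuals are $R_1=X_1-sX_2$ and $R_3=X_3-sX_2$. They satisfy

$$
\mathbb E[R_3R_1]=x,\qquad \mathbb E[\dot R_3R_1]=s^2\Delta+x\,g(u+v).
$$

For small $x$ with $x\Delta<0$, these moments have opposite signs. By (2), $\mathcal R_{1\to3}<0$. ∎

## VIII. Discussion

### A. Interpretation of the multivariate IFR

For smooth data, a positive multivariate flow does not show that the sender leads the receiver. This remains so when the flow is large, the opposite flow is negative, and the channels are exact time shifts of a separable process. Proposition V.1 shows one mechanism. The regression estimates a derivative from delayed copies of a signal, so its coefficients alternate like the weights of a high-order finite-difference formula.

These results do not contradict Liang's theory for systems driven by white noise, whose components are not mean-square differentiable. That theory infers causality from a nonzero flow and reads the sign as an increase or decrease of entropy. Our results limit the additional lead–lag reading proposed in [4].

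The laws of Theorem IV.1 can serve as diagnostics. If the total flow does not approach zero for long records and small sampling steps, the data do not fit a stationary, differentiable model. If the correlation matrix is well conditioned, (5) bounds the weighted share of reversed flows.

### B. Limitations of the analysis

We have studied population limits and have not quantified sampling errors. For each fixed model, all strict sign statements persist for sufficiently small $\delta t$. By ergodicity, they then hold for the estimates with probability tending to one as the record grows.

The models of Theorem V.1 are worst cases. They have short delays and nearly singular covariance, and their bivariate rates may be much smaller than their multivariate rates. The models of Theorem VI.1 are well conditioned, but some of their flows are small.

We have not determined all the flow tournaments possible with channel delays. Nor have we classified the directed sign patterns compatible with a given lead–lag tournament. Non-differentiable processes, including the Ornstein–Uhlenbeck models of [4], are outside our analysis.

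## IX. Conclusion

We determined how far the bivariate sign laws for smooth processes extend to Liang's multivariate IFR in the equilibrium, continuous-sampling limit. With nonsingular covariance and nonzero bivariate rates, the minimum number of concordant links is exactly $D$, and the minimum number of concordant pairs is exactly one (Theorems IV.1 and V.1). With pair-specific delays, the complete reversal of the lead–lag tournament is the only flow tournament that cannot occur (Theorem VI.1). For channel delays with the square exponential kernel, the partial IFR retains the bivariate formula, with the correlation replaced by the partial correlation (Theorem VII.1).

## Appendix A. Proof of Theorem V.1: Sharpness for Channel Delays

We construct pairs $(\mathbf S,\boldsymbol\Pi)$ such that $\mathbf S$ has no zero entries and the relevant limits from (6) are nonzero with the required signs. For small $\epsilon$, Lemma V.1 then gives those signs, with magnitudes of order $1/\epsilon$. Only differences of delays matter, and the scale $\eta$ is free. We may therefore apply any increasing affine map to the $\theta_i$.

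### Statement 1

Normalize so that $\theta_1=0$ and $\theta_2=1$. Below, $k,l\in\{1,2\}$ and $n,m\in\{3,\dots,D\}$.

Let $\mathbf B$ have rows $\mathbf b_n^\top=(1,t_n)$. For $0<r<1$ and a positive definite matrix $\mathbf G=[G_{nm}]$, set

$$
\mathbf S=\begin{bmatrix}\mathbf B^\top\\ \mathbf I\end{bmatrix}\mathbf G\begin{bmatrix}\mathbf B&\mathbf I\end{bmatrix},\qquad
\boldsymbol\Pi=\begin{bmatrix}\mathbf I_2\\-\mathbf B\end{bmatrix}\mathbf W\begin{bmatrix}\mathbf I_2&-\mathbf B^\top\end{bmatrix},\qquad
\mathbf W=\begin{bmatrix}1&-r\\-r&1\end{bmatrix}.
$$

These matrices have ranks $D-2$ and $2$, and $\mathbf S\boldsymbol\Pi=\mathbf 0$. Hence Lemma V.1 applies. With $\mathbf H=-\mathbf S\boldsymbol\Theta\boldsymbol\Pi$, the sign of $L_{j\to i}$ is that of $S_{ij}H_{ij}$. Define

$$
\mathbf a_n=\mathbf W\begin{bmatrix}\theta_n\\(\theta_n-1)t_n\end{bmatrix}.
$$

For $\mathbf G=\operatorname{diag}(\gamma_n)$, multiplication gives

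$$
\begin{aligned}
H_{nk}&=\gamma_na_{nk}, & H_{nm}&=-\gamma_n\mathbf a_n^\top\mathbf b_m,\\
H_{kl}&=\sum_n\gamma_nb_{nk}a_{nl}, & H_{km}&=-\sum_n\gamma_nb_{nk}\,\mathbf a_n^\top\mathbf b_m.
\end{aligned}\tag{9}
$$

*Step 1: Choice of $t_n$ and $r$.* Fix $t_D$ with $1<t_D<\theta_D/(\theta_D-1)$. For $n<D$, let $t_n$ be the larger root of

$$
\mathbf a_n^\top\mathbf b_n=(\theta_n-1)t_n^2-r(2\theta_n-1)t_n+\theta_n=0.
$$

At $r=1$ the roots are $1$ and $\theta_n/(\theta_n-1)$, so they are real for $r$ near $1$. Their product does not depend on $r$, while their sum increases with $r$. Thus $t_n$ increases to $\theta_n/(\theta_n-1)$ as $r\uparrow1$. In particular, $a_{n1}=\theta_n-r(\theta_n-1)t_n>0$. Orthogonality to $\mathbf b_n$ then gives

$$
\mathbf a_n=\lambda_n(t_n,-1)^\top,\qquad \lambda_n>0,\qquad n<D.
$$

As $r\uparrow1$, we also have $\mathbf a_D\to s(1,-1)^\top$, where $s=\theta_D-(\theta_D-1)t_D>0$. Since $\theta/(\theta-1)$ decreases for $\theta>1$, we can fix $r$ so that

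$$
t_3>\dots>t_D>1,\qquad a_{D1}>0>a_{D2},\qquad \mathbf a_D^\top\mathbf b_m<0\ \text{ for all } m. \tag{10}
$$

*Step 2: Diagonal of $\mathbf G$.* Set $\gamma_D=1$ and take the other $\gamma_n>0$ so small that the term $n=D$ determines the sign of each sum in (9). For $n<D$ we have $\mathbf a_n^\top\mathbf b_m=\lambda_n(t_n-t_m)$. Together with (10), this yields

$$
H_{21}>0>H_{12},\qquad H_{n1}>0>H_{n2},\qquad H_{km}>0,
$$

$$
\operatorname{sgn}H_{nm}=\operatorname{sgn}(n-m)\quad(n\ne m).
$$

The entries $S_{12}=\sum_n\gamma_nt_n$ and $S_{nk}=\gamma_nb_{nk}$ are positive.

*Step 3: Off-diagonal entries of $\mathbf G$.* Give every $G_{nm}=S_{nm}$, $n\ne m$, a negative value. Take these values small enough to preserve positive definiteness and all the strict inequalities of Step 2.

The links $1\to2$, $2\to1$ and $1\to n$ are now concordant. The links $2\to n$, $n\to1$, $n\to2$ and $m\to n$ are reversed. Exactly $D$ links are concordant.

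### Statements 2 and 3

For statement 2, take $(p,q)=(1,2)$. In both cases let $p<q$ and normalize so that $\theta_p=0$ and $\theta_q=1$. The indices $n,m$ now denote the other channels.

For symmetric real weights $w_{ij}$, set $S_{ij}=-w_{ij}$ for $i\neq j$ and $S_{ii}=\sum_{j\ne i}w_{ij}$. Let $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top$. If $\mathbf S$ is nonnegative definite with kernel spanned by $\mathbf 1$, then (6) gives

$$
L_{j\to i}-L_{i\to j}=w_{ij}(y_i-y_j),\qquad y_i=\frac{\sum_{j\ne i}w_{ij}(\theta_i-\theta_j)}{\sum_{j\ne i}w_{ij}}. \tag{11}
$$

For distinct real numbers $u_n$, choose

$$
w_{pq}=w,\qquad w_{np}=u_n-\theta_n+1,\qquad w_{nq}=\theta_n-u_n,\qquad w_{nm}=0.
$$

Then $S_{nn}=1$ and $y_n=u_n$. On the subspace $x_p=0$,

$$
\mathbf x^\top\mathbf{Sx}=\Big(w+\sum_nw_{np}w_{nq}\Big)x_q^2+\sum_n(x_n-w_{nq}x_q)^2.
$$

This form is positive definite for large $w$. Since $\mathbf{S1}=\mathbf 0$, the hypothesis of (11) then holds.

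As $w\to\infty$, we have $y_p\to-1$ and $y_q\to1$. Hence $\{p,q\}$ is concordant for large $w$. The net flows (11) from $p$ to $n$ and from $q$ to $n$ tend, respectively, to

$$
(u_n-\theta_n+1)(u_n+1)\qquad\text{and}\qquad(\theta_n-u_n)(u_n-1). \tag{12}
$$

For statement 2, every $\theta_n$ exceeds $1$. Both expressions in (12) are negative if $u_n\in(-1,0)$, so both pairs are reversed.

For statement 3, either $\theta_n>2$ or $\theta_n<-1$. The roots of the two quadratics in (12) then interlace:

$$
-1<1<\theta_n-1<\theta_n\qquad\text{or}\qquad\theta_n-1<\theta_n<-1<1.
$$

Each of the four combinations of signs therefore occurs on an open interval of values of $u_n$.

Choose distinct $u_n$ that give the required signs, and then fix a sufficiently large $w$. Finally, replace each $w_{nm}=0$ by a small nonzero number such that $w_{nm}(u_n-u_m)$ has the sign required of $\mathcal N_{m\to n}$. Small values preserve positive definiteness on $x_p=0$, the order of the $y_n$, and the signs already obtained. The resulting $\mathbf S$ has no zero entries, and every net flow in (11) has the required sign. ∎

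## Appendix B. Proof of Theorem VI.1: Classification

Multiplying $\boldsymbol\Omega$ by $\eta>0$ multiplies all flows by $\eta$. By Lemma III.1, it therefore suffices to construct suitable moment matrices. Again $k\in\{1,2\}$ and $n\ne m$ belong to $\{3,\dots,D\}$.

On the first two channels, take

$$
\boldsymbol\Sigma_0=\begin{bmatrix}1&r\\r&1\end{bmatrix},\qquad \boldsymbol\Omega_0=(1-r^2)\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

With $\mathbf P_0=\boldsymbol\Sigma_0^{-1}$, we have

$$
\mathbf A_0=\boldsymbol\Omega_0\mathbf P_0=\begin{bmatrix}r&-1\\1&-r\end{bmatrix}.
$$

Complete the matrices by setting $\Sigma_{nn}=1$ and

$$
\Sigma_{nk}=\epsilon b_{nk},\qquad \Omega_{nk}=\epsilon v_{nk},\qquad \Sigma_{nm}=\epsilon^2x_{nm},\qquad \Omega_{nm}=\epsilon^2z_{nm},
$$

where $x_{nm}=x_{mn}$ and $z_{nm}=-z_{mn}$. All these parameters will be nonzero. For small $\epsilon>0$, the matrix $\boldsymbol\Sigma$ is strictly diagonally dominant, and its off-diagonal entries have modulus at most $r$.

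If $\mathbf B$ has rows $\mathbf b_n^\top$, block inversion gives

$$
\mathbf P=\begin{bmatrix}\mathbf P_0+O(\epsilon^2)&-\epsilon\mathbf P_0\mathbf B^\top+O(\epsilon^3)\\-\epsilon\mathbf B\mathbf P_0+O(\epsilon^3)&\mathbf I+O(\epsilon^2)\end{bmatrix}.
$$

Put $\alpha_{nm}=\mathbf v_n^\top\mathbf P_0\mathbf b_m$. As $\epsilon\to0$, equation (1) yields $\mathcal T_{1\to2}\to r$, $\mathcal T_{2\to1}\to-r$, and

$$
\epsilon^{-2}\mathcal T_{k\to n}\to b_{nk}(\mathbf P_0\mathbf v_n)_k, \tag{13}
$$

$$
\epsilon^{-2}\mathcal T_{n\to k}\to-b_{nk}(\mathbf A_0\mathbf b_n+\mathbf v_n)_k, \tag{14}
$$

$$
\epsilon^{-4}\mathcal T_{m\to n}\to x_{nm}(z_{nm}-\alpha_{nm}). \tag{15}
$$

For $\mathbf b_n=(1,t_n)^\top$ and $\mathbf v_n=\mathbf 0$, the two limits in (14) are

$$
t_n-r\qquad\text{and}\qquad t_n(rt_n-1). \tag{16}
$$

On the intervals $(-\infty,0)$, $(0,r)$, $(r,1/r)$ and $(1/r,\infty)$, their signs are $(-,+)$, $(-,-)$, $(+,-)$ and $(+,+)$.

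For fixed $\mathbf B$, each of $v_{nk}$ and $\alpha_{nm}\pm\alpha_{mn}$ is a nonzero linear function of $(\mathbf v_3,\dots,\mathbf v_D)$. Whenever these vectors are chosen from an open set, we choose them so that none of these functions vanishes.

*Statement 1.* Relabel the channels so that the prescribed signs of $1\to2$ and $2\to1$ are positive and negative. Use (16) to choose $t_n$ according to the prescribed signs of $n\to1$ and $n\to2$. Since $\mathbf P_0$ is invertible, we can choose $\mathbf v_n$ to give the prescribed signs in (13), and small enough to preserve those in (14).

For a pair $\{n,m\}$, the two limits in (15) have sum $-x_{nm}(\alpha_{nm}+\alpha_{mn})$. Any two target values with nonzero sum are obtained by solving first for $x_{nm}\neq0$ and then for $z_{nm}$. Every combination of signs has such target values. If $z_{nm}=0$, perturb it slightly. For small $\epsilon$, all flows have the prescribed signs.

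*Statement 2.* Relabel the channels so that both tournaments direct $\{1,2\}$ from $1$ to $2$. At $\mathbf v_n=\mathbf 0$, the limits of $\epsilon^{-2}\mathcal N_{n\to k}$ are given by (16). Choose $t_n$ to match the prescribed flow tournament. Next choose $\mathbf v_n$ small enough to preserve these signs, with $g_{nk}=v_{nk}/b_{nk}$ matching the prescribed lead–lag tournament.

For a pair $\{n,m\}$, equation (15) gives

$$
\epsilon^{-4}\mathcal N_{m\to n}\to x_{nm}(2z_{nm}+\alpha_{mn}-\alpha_{nm}),\qquad g_{nm}=z_{nm}/x_{nm}.
$$

Choose $x_{nm}=\pm1$ so that $x_{nm}(\alpha_{mn}-\alpha_{nm})$ has the sign required of the net flow. Then choose $z_{nm}$ with $0<2|z_{nm}|<|\alpha_{mn}-\alpha_{nm}|$ so that $g_{nm}$ has the required sign. For small $\epsilon$, both tournaments are as prescribed.

*Statement 3.* Regard $\Omega_{21}$ and all $b_{nk},v_{nk},x_{nm},z_{nm}$ as free parameters. There are $D(D-1)-1$ of them. Map them to all flows except $\mathcal T_{2\to1}$, rescaled as in (13)–(15). This map is rational in the parameters and $\epsilon$, and it is regular at $\epsilon=0$. There its Jacobian is block triangular, with three kinds of diagonal blocks:

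- The derivative of $\mathcal T_{1\to2}$ with respect to $\Omega_{21}$ is $r/(1-r^2)\neq0$.
- At $\Omega_{21}=1-r^2$ and $\mathbf v_n=\mathbf 0$, the block for $(\mathbf b_n,\mathbf v_n)$ has determinant
$$
\pm2r\,b_{n1}b_{n2}\,(b_{n1}^2-2rb_{n1}b_{n2}+b_{n2}^2)\det\mathbf P_0\ne0.
$$
It remains nonsingular for small $\mathbf v_n$.
- The block for $(x_{nm},z_{nm})$ has determinant $x_{nm}(\alpha_{nm}+\alpha_{mn})\ne0$.

The Jacobian is therefore nonsingular for small $\epsilon>0$. By the inverse function theorem, these $D(D-1)-1$ flows fill an open set. The construction in Lemma III.1 works with a single $\eta$ throughout a small neighborhood of the parameters. The remaining flow is fixed by the zero-sum law. Finally, a polynomial that vanishes on an open subset of a hyperplane is divisible by the linear form defining that hyperplane. ∎

*Proof of Remark 2:* For $0<s<1$, take $r=2s/(1+s^2)$ and $\mathbf v_3=(1,s)^\top$. By (13), the weighted flows $\epsilon^{-2}g_{3k}\mathcal T_{k\to3}$ for $k=1,2$ tend to

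$$
\frac{1-rs}{1-r^2}>0\qquad\text{and}\qquad\frac{s(s-r)}{1-r^2}<0.
$$

The other links into channel $3$ contribute $O(\epsilon^4)$ to $F_3^\pm$. Thus $F_3^-/F_3^+\to s(r-s)/(1-rs)=s^2$. The condition number tends to $(1+r)/(1-r)=[(1+s)/(1-s)]^2$. Given $K>1$, letting $s$ increase to $(\sqrt K-1)/(\sqrt K+1)$ proves the claim. ∎

## References

[1] X. S. Liang, "Unraveling the cause-effect relation between time series," *Phys. Rev. E*, vol. 90, 052150, 2014.

[2] X. S. Liang, "Information flow and causality as rigorous notions ab initio," *Phys. Rev. E*, vol. 94, 052201, 2016.

[3] X. S. Liang, "Normalized multivariate time series causality analysis and causal graph reconstruction," *Entropy*, vol. 23, 679, 2021; arXiv:2104.11360.

[4] D. T. Hristopulos, "Information flow rate for cross-correlated stochastic processes," arXiv:2401.04950, 2024.

[5] D. Docquier, G. Di Capua, R. V. Donner, C. A. L. Pires, A. Simon, and S. Vannitsem, "A comparison of two causal methods in the context of climate analyses," *Nonlin. Processes Geophys.*, vol. 31, 2024.

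[6] F. Siddique, D. F. T. Hagan, G. Wang, D. Docquier, and S. Vannitsem, "Benchmarking conditioners in Liang–Kleeman information flow: Application to land–atmosphere interactions," EGUsphere preprint, doi:10.5194/egusphere-2026-267, 2026.

[7] P. Goulet Coulombe and M. Göbel, "On spurious causality, CO2, and global temperature," arXiv:2103.10605, 2021.

[8] J. Lien, "A Liang-Kleeman causality analysis based on linear inverse modeling," arXiv:2409.06797, 2024.

[9] G. van Seeventer and S. Salehkaleybar, "Sign identifiability of causal effects in stationary stochastic dynamical systems," arXiv:2603.08311, 2026.

[10] Y. Baryshnikov and E. Schlafly, "Cyclicity in multivariate time series and applications to functional MRI data," in *Proc. IEEE Conf. Decision and Control*, 2016.

[11] T. W. Lin, A. Das, G. P. Krishnan, M. Bazhenov, and T. J. Sejnowski, "Differential covariance: A new class of methods to estimate sparse connectivity from neural recordings," arXiv:1706.02451, 2017.

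[12] E. E. Leamer, "A result on the sign of restricted least-squares estimates," *J. Econometrics*, vol. 3, 1975.

[13] B. Li and H. Zhang, "An approach to modeling asymmetric multivariate spatial covariance structures," *J. Multivariate Anal.*, vol. 102, 2011.

[14] H. Cramér, "On the theory of stationary random processes," *Ann. Math.*, vol. 41, 1940.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[16] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[17] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.
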